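# Quadratic Suffices for Training Quantum Neural Networks on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that an over-parametrized quantum neural network, trained by gradient descent with a small $\ell_2$ penalty, fits every data set almost as well as the best quantum measurement. For inputs of dimension $k$, constant accuracy and a standard local circuit, we show the following.

- $\widetilde O(k^2)$ parameters suffice, with no assumption on the inputs, the labels or the number of samples.
- $\widetilde O(kr)$ parameters and $O(r)$ samples suffice to compete with all measurements within squared Frobenius distance $r$ of a random guess.

Both parameter counts are optimal up to logarithmic factors. The main tool is a Chernoff-type bound for the Gram matrix of the circuit that holds throughout a large ball of parameters.

## 1 Introduction

A quantum neural network (QNN) applies a circuit with $p$ trainable angles to an input state and predicts a label by measuring a few qubits [FN18]. Its training loss is non-convex, and small circuits have many poor local minima [AK22]. Experiments show that training becomes easy once $p$ is large [KLM20, LJG+23]. Larocca et al. [LJG+23] relate this transition to the rank of the Fisher information, and Anschuetz [Ans25] relates it to the asymptotic distribution of local minima.

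Convergence proofs are available in two settings. The first is the minimization of a single energy. You, Chakrabarti and Wu [YCW22] prove convergence when $p$ is polynomial in the dimension and a spectral ratio. Senge [Sen26, §10.30.68] lowers this count using a restricted isometry. Wiedmann et al. [WBD+25] give a criterion based on local surjectivity.

The second setting is supervised learning in the lazy regime, where the network behaves like its linearization [LNS+23, ABT23, GD24]. However, You, Chakrabarti, Chen and Wu [YCCW23] show that deep QNNs deviate from kernel regression however many parameters they have. They derive the limiting dynamics, in which the kernel changes with time and can degenerate. To our knowledge, the basic question has remained open:

*Does gradient descent train an over-parametrized QNN to near-optimal loss on arbitrary data, and how many parameters does it need?*

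We answer this question for training with an $\ell_2$ penalty.

- For every smooth convex loss, training competes with all quantum measurements once $p$ is nearly quadratic in the input dimension.
- If a simple measurement explains the labels, then nearly linear $p$ suffices. The trained network generalizes from a number of samples independent of $p$ and of the dimension.
- Both bounds on $p$ are tight up to logarithmic factors.

Our starting point is the analysis of two-layer ReLU networks by Song and Yang [SY19]. They regard the Gram matrix as a sum of random matrices, one for each neuron, and control it by Chernoff bounds on a ball around the initialization. We do the same with one matrix for each gate. We also use the penalty they study, the squared distance to the initialization.

### 1.1 Our Results

The inputs have dimension $k=2^n$ and there are $K$ classes. The circuit acts on the input, on $\log_2K$ readout qubits and on one spare qubit. Its dimension is therefore $d=2Kk$.

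**Definition 1.1 (Measurements).** A measurement is a tuple $M=(M_1,\dots,M_K)$ of positive semidefinite $k\times k$ matrices with sum $I$. Let $\mathcal M_r$ be the set of measurements with $\sum_j\|M_j-I/K\|_F^2\le r$.

Every measurement lies in $\mathcal M_k$. We assume that the randomly initialized gates mix in the following sense.

**Assumption 1.2 (Mixing).** The product $B$ of any $\tau$ consecutive randomly initialized gates satisfies
$$\big\|\mathbb E[B^{\otimes2}\otimes\bar B^{\otimes2}]-\mathbb E_{U\sim\mathrm{Haar}}[U^{\otimes2}\otimes\bar U^{\otimes2}]\big\|\le 1/2 .$$

Appendix B verifies this with $\tau=O(\log^3d)$ for a hardware-efficient circuit on a line.

**Theorem 1.3 (Informal of Theorem 3.6).** If $p=\widetilde\Omega(\tau Kk^2/\epsilon^2)$, then the following holds with high probability over the initialization. For every data set, regularized gradient descent reaches a loss within $\epsilon$ of that of the best measurement.

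For the next two results $K$ is fixed, the circuit is initialized to the identity, and the penalty is halved $O(\log(1/\epsilon))$ times during training.

**Theorem 1.4 (Informal of Theorem C.3).** If $p=\widetilde\Omega(\tau kr\cdot\mathrm{poly}(1/\epsilon))$, then for every data set the final loss is within $\epsilon$ of the minimum over $\mathcal M_r$.

**Theorem 1.5 (Informal of Theorem D.1).** With $r\cdot\mathrm{poly}(1/\epsilon)$ independent samples, the same guarantee holds for the population loss.

By comparison, the gate-counting generalization bound of [CHC+22] needs more samples than trainable gates.

**Theorem 1.6 (Informal of Theorem E.1).** A circuit that can compete with $\mathcal M_r$ on every data set has $\Omega(kr/\log k)$ parameters, whatever the training algorithm.

**Table 1.** Summary of results, with $K$ and $\epsilon$ constant and $\tau$ polylogarithmic.

| Reference | Problem | Parameters |
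|---|---|---|
| [YCW22] | One energy, spectral ratio $\kappa$ | $\mathrm{poly}(d,\kappa)$ |
| [YCCW23] | Supervised, limiting dynamics | $p\to\infty$ |
| Theorem 1.3 | Any data, against all measurements | $\widetilde O(k^2)$ |
| Theorem 1.4 | Any data, against $\mathcal M_r$ | $\widetilde O(kr)$ |
| Theorem 1.6 | Lower bound | $\widetilde\Omega(kr)$ |

We assume exact gradients. The circuit sizes are exponential in the number of qubits, which Theorem 1.6 shows to be necessary for arbitrary data.

### 1.2 Technical Overview

As in [SY19], we control a Gram matrix in a ball of radius $R$ and show that training ends inside that ball. The Gram matrix of the data is unsuitable here, because it changes during training. We use the Gram matrix of the gate generators $G_l$, which is the quadratic form $X\mapsto\sum_l\mathrm{tr}(XG_l)^2$ on traceless Hermitian matrices. It does not involve the data.

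Two difficulties arise. The summands are dependent, and moving one angle rotates the generators of all earlier gates. We transfer these rotations to the test matrix, which becomes a path $X_1,\dots,X_p$. We then prove a Chernoff-type bound for all paths at once, with an error proportional to the quadratic variation of the path in trace norm. That variation is in turn controlled by the Gram matrix. The two estimates close when $p=\widetilde\Omega(\tau dR^2)$.

By duality, the circuit can then imitate any direction of the unitary group that has Frobenius norm well below $R$. The spare qubit provides a direction that mixes the current measurement with an optimal one at second order. Hence a point of large excess loss has either a large gradient or negative curvature.

Several ingredients have predecessors.

- For a constant path and independent Pauli matrices, our concentration bound is a weak form of Liu's restricted isometry theorem [Liu11]. Senge [Sen26] follows a restricted isometry block by block during the training of an eigensolver with Haar-random layers.
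- Our concentration proof counts large terms at each scale, as in [HR16]. It uses sequential symmetrization [RST15, BRS24] and covers built from mistake bounds [BPS09, ACH+18].
- The spare qubit plays the role of the unused column in low-rank semidefinite programming [BM05]. A related landscape result for linear objectives over all quantum channels appears in [WPR+08].

### 1.3 Open Problems

**Open Problem 1.7.** Does Theorem 1.3 hold without the penalty?

**Open Problem 1.8.** Does Theorem 1.4 hold with one fixed penalty and a fully random initialization?

**Roadmap.** Section 2 defines the model and the algorithm, and Section 3 proves the quadratic bound. Appendix A contains the probability tools, and Appendix B checks the mixing assumption. Appendices C, D and E prove Theorems 1.4, 1.5 and 1.6.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. The restriction of a vector $u$ to a set $\mathcal I$ of coordinates is $u_{\mathcal I}$. The letter $i$ is the imaginary unit. The positive constants $C,c$ may change from line to line. They are absolute, except in Appendices C and D, where they may depend on $K$.

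## 2 Problem Formulation

Let $K\ge2$ be a power of two. The isometry $V_0:\mathbb C^k\to\mathbb C^d$ appends the readout qubits in the state $|+\rangle$ and the spare qubit in the state $|0\rangle$. The circuit is
$$U(\theta)=C_{p+1}\,e^{-i\theta_pP_p}C_p\cdots e^{-i\theta_1P_1}C_1,\tag{1}$$
where the $P_l$ are non-identity Pauli strings and the $C_l$ are fixed unitaries. After the circuit, the readout qubits are measured in the computational basis.

We consider two choices of the initial angles $\theta(0)$.

- **Random.** The angles are independent and uniform on $[0,2\pi)$.
- **Mirrored** [GWOB19]. A randomly initialized circuit with $p/2$ rotations is followed by its inverse, so that $U(\theta(0))=I$. All $p$ angles are then trained separately. Assumption 1.2 refers to the first half.

Let $U_l$ be the product of the first $l$ initial gates $e^{-i\theta_j(0)P_j}C_j$. We write $\theta=\theta(0)+\sqrt{d/p}\;w$ and define
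$$H_l=\sqrt{d/p}\;U_l^\dagger P_lU_l,\qquad W_l(w)=e^{-iw_pH_p}\cdots e^{-iw_{l+1}H_{l+1}},\qquad G_l(w)=W_lH_lW_l^\dagger ,$$
with $W_p=I$. Then $U(\theta)=U(\theta(0))W_0(w)$, and
$$\partial W_l/\partial w_j=-iG_jW_l\qquad\text{for } j>l.\tag{2}$$
In the mirrored case $H_{p+1-l}=H_l$.

Let $\Pi_j=U(\theta(0))^\dagger(|j\rangle\langle j|\otimes I)U(\theta(0))$, where $|j\rangle$ is a basis state of the readout qubits. These projections have rank $2k$ and sum to $I$. The network implements the measurement
$$M_j(w)=V^\dagger\Pi_jV,\qquad V=W_0(w)V_0 .$$

The data are density matrices $\rho_1,\dots,\rho_m$ on $\mathbb C^k$ with labels $y_1,\dots,y_m$. The loss $\phi(z,y)$ is $C^3$ in $z$ near the probability simplex. On the simplex it is convex and takes values in $[0,1]$. Its derivative of order $t\in\{1,2,3\}$ in a direction $v$ is at most $(\sum_j|v_j|)^t$ in absolute value. Examples are the error probability $1-z_y$ and the square loss $\frac12\|z-e_y\|^2$. Put
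$$F(M)=\frac1m\sum_{s=1}^m\phi\big((\mathrm{tr}\,M_j\rho_s)_{j\le K},\,y_s\big),\qquad f(w)=F(M(w)),\qquad L_\beta(w)=f(w)+\frac\beta2\|w\|^2 .$$

**Definition 2.1.** Let $0<\beta\le1$. A point $w$ is *$\beta$-stationary* if $\|\nabla L_\beta(w)\|\le\beta$ and $\nabla^2L_\beta(w)\succeq-\beta I$. We write $\mathrm{Descend}(\beta,w')$ for any $\beta$-stationary point $w$ with $L_\beta(w)\le L_\beta(w')+\beta$.

**Algorithm 1** (Training with penalties $\beta_0,\dots,\beta_T$).

1. Draw $\theta(0)$ and set $w^{(-1)}=0$.
2. For $t=0,\dots,T$, set $w^{(t)}=\mathrm{Descend}(\beta_t,w^{(t-1)})$.
3. Return $w^{(T)}$.

Our theorems hold for every implementation of Descend. Here are two. Along a unit direction, the $t$-th derivative of $W_0$ has norm at most $d^{t/2}$. Thus $\nabla L_\beta$ is $Cd$-Lipschitz and $\nabla^2L_\beta$ is $Cd^{3/2}$-Lipschitz.

- **Plain gradient descent**, for analytic $\phi$. Use step size $c/d$ and start at a uniformly random point in a sufficiently small ball around $w'$. The iterates decrease $L_\beta$ and are bounded, so they converge to a critical point [AMA05]. Almost surely the Hessian there is positive semidefinite [LPP+19]. All sufficiently late iterates are therefore valid outputs.
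- **Perturbed gradient descent** [JGN+17]. Suppose the gradient is $a$-Lipschitz, the Hessian is $b$-Lipschitz and the initial suboptimality is $O(1)$. For $\eta\le a^2/b$, this method takes $\widetilde O(a/\eta^2)$ steps. With high probability it returns a point with gradient norm at most $\eta$ and Hessian at least $-\sqrt{b\eta}\,I$. It keeps a perturbation only after a net decrease, so the returned value is at most the initial one. Taking $\eta=c\beta^2d^{-3/2}$ implements Descend in $\widetilde O(d^4/\beta^4)$ gradient steps.

## 3 Quadratic Suffices

A *path* is a sequence $X=(X_1,\dots,X_p)$ of traceless Hermitian $d\times d$ matrices. Define
$$|X|^2=\frac1p\sum_l\|X_l\|_F^2,\qquad \mathcal V(X)^2=\max_l\|X_l\|_1^2+\max_{l_0<\dots<l_t}\sum_{j=1}^t\|X_{l_j}-X_{l_{j-1}}\|_1^2,$$
$$\|X\|_R^2=|X|^2+\mathcal V(X)^2/R^2,\qquad \mathcal J_wX=\big(\mathrm{tr}\,X_lG_l(w)\big)_{l\le p}\in\mathbb R^p .$$
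We identify a single matrix with a constant path, for which $\|X\|_R^2=\|X\|_F^2+\|X\|_1^2/R^2$.

### 3.1 Bounding the Gram matrix at initialization

**Lemma 3.1.** Let $\mu=C\tau d\log^6(pd/\delta)/p$. Under Assumption 1.2 and either initialization, with probability at least $1-\delta$, every path satisfies
$$\|\mathcal J_0X\|^2\le36|X|^2+\mu\mathcal V(X)^2,\qquad |X|^2\le36\|\mathcal J_0X\|^2+\mu\mathcal V(X)^2 .$$

*Proof.* We first treat the random initialization.

*Conditional second moments.* Let $\tau'=\tau\lceil\log_2(2d^2)\rceil$. The Haar moment operator is a projection, and it absorbs every other moment operator on both sides. The errors in Assumption 1.2 therefore multiply, and a product $B$ of $\tau'$ consecutive gates has error at most $1/(2d^2)$.

Let $Z$ be traceless and Hermitian. The Haar average of $\mathrm{tr}(ZB^\dagger P_lB)^2$ is $d\|Z\|_F^2/(d^2-1)$. The true average differs from it by at most $\|Z\|_F^2\|P_l\|_F^2/(2d^2)=\|Z\|_F^2/(2d)$. So for $l>\tau'$,
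$$\frac{\|Z\|_F^2}{2p}\le\mathbb E\big[\mathrm{tr}(ZH_l)^2\;\big|\;\text{gates }1,\dots,l-\tau'\big]\le\frac{2\|Z\|_F^2}{p}.\tag{3}$$

*A path as one linear functional.* Let $l^-$ be $l$ with its lowest nonzero binary digit erased. Put $X_0=0$ and $\Delta_l=X_l-X_{l^-}$. Then $X_l=\sum_{j\in\mathcal A(l)}\Delta_j$, where $\mathcal A(l)=\{l,l^-,(l^-)^-,\dots\}\setminus\{0\}$ has at most $q=1+\log_2p$ elements. Indices with the same lowest nonzero digit have disjoint intervals $(l^-,l]$. Hence
$$\sum_l\|\Delta_l\|_1^2\le q\,\mathcal V(X)^2 .$$

Let $\nu=2\lceil\log d\rceil$. Give $p$-tuples of Hermitian matrices the norm $(\sum_j\|S_j\|_\nu^2)^{1/2}$, where $\|\cdot\|_\nu$ is the Schatten norm. Hölder's inequality gives
$$\frac{\mathrm d^2}{\mathrm dt^2}\mathrm{tr}(S+tS')^\nu\le\nu(\nu-1)\|S+tS'\|_\nu^{\nu-2}\|S'\|_\nu^2 .$$
Since $x\mapsto x^{2/\nu}$ is concave, the second derivative of $\frac12\|S+tS'\|_\nu^2$ is at most $\nu\|S'\|_\nu^2$. So the space of tuples is $\nu$-smooth in the sense of Lemma A.1 (see also [BCL94]).

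Let $v_l$ be the tuple equal to $U_l^\dagger P_lU_l/\sqrt{eq}$ at the positions in $\mathcal A(l)$ and zero elsewhere. Its norm is at most one, because $d^{2/\nu}\le e$. The functional $\langle\Delta,S\rangle=\sum_j\mathrm{tr}\,\Delta_jS_j$ has dual norm at most $\sqrt q\,\mathcal V(X)$, and
$$\mathrm{tr}(X_lH_l)^2=\frac{eqd}{p}\langle\Delta,v_l\rangle^2 .$$

*Concentration.* Split the indices $l>\tau'$ into residue classes modulo $\tau'$. For the class of $a\in\{1,\dots,\tau'\}$, condition on the first $a$ gates. Apply Lemma A.1 with failure probability $\delta/p$, taking the successive blocks of $\tau'$ gates as the independent variables.

Now sum over the classes and use (3). We obtain both inequalities for the indices $l>\tau'$, with additive error
$$C\tau'\cdot\frac{qd}{p}\cdot\log^3(pd/\delta)\cdot q\,\mathcal V(X)^2 .$$
The first $\tau'$ indices contribute at most $\tau'd\,\mathcal V(X)^2/p$ to either left side. This proves the claim for the random initialization.

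In the mirrored case, apply the argument to the first half of the path and to the reversed second half, and add the results. Restriction and reversal do not increase $\mathcal V$. ∎

### 3.2 Bounding the Gram matrix when $w$ is in a large ball

**Lemma 3.2 (Perturbed $w$).** Let $R\ge1$ and $p\ge C\tau dR^2\log^6(pd/\delta)$. With probability at least $1-\delta$, for all $\|w\|\le R$ and all paths $X$,
$$\|\mathcal J_wX\|\le7\|X\|_R,\qquad |X|\le9\|\mathcal J_wX\|+\mathcal V(X)/R .\tag{4}$$
Moreover, for every interval $\mathcal I$, every $u\in\mathbb R^p$ and every Hermitian $Z$,
$$\Big\|\Big[\sum_{l\in\mathcal I}u_lG_l(w),Z\Big]\Big\|_1\le28\|u_{\mathcal I}\|\,\|Z\|_R .\tag{5}$$

We call an initialization with these properties *$R$-regular*. Regularity does not depend on the data.

*Proof.* Work on the event of Lemma 3.1, with $\mu R^2\le10^{-4}$. Let $\Lambda$ be the supremum of $\|\mathcal J_wX\|/\|X\|_R$ over the ball and over nonzero paths. It is finite by compactness.

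By duality, the left side of (5) is the maximum of $\sum_{l\in\mathcal I}u_l\,\mathrm{tr}(G_l\,i[Z,B])$ over Hermitian $B$ with $\|B\|\le1$. Consider the path equal to $i[Z,B]$ on $\mathcal I$ and zero elsewhere. It has $|\cdot|^2\le4|\mathcal I|\|Z\|_F^2/p$ and $\mathcal V^2\le12\|Z\|_1^2$. Therefore
$$\Big\|\Big[\sum_{l\in\mathcal I}u_lG_l,Z\Big]\Big\|_1\le4\Lambda\|u_{\mathcal I}\|\Big(\frac{|\mathcal I|}p\|Z\|_F^2+\frac{\|Z\|_1^2}{R^2}\Big)^{1/2}.\tag{6}$$

Fix $w$ and $X$, and put $\widetilde X_l=W_l^\dagger X_lW_l$. Then $\mathcal J_wX=\mathcal J_0\widetilde X$ and $|\widetilde X|=|X|$. We next bound $\mathcal V(\widetilde X)$.

For an interval $\mathcal I=(a,b]$, choose $j\in\mathcal I$ minimizing $\|X_j\|_F$. Then $|\mathcal I|\|X_j\|_F^2/p\le|X|^2$. Multiply the coordinates of $w$ in $\mathcal I$ by $t$, and let $t$ go from $0$ to $1$. The point stays in the ball, and $W_a$ moves from $W_b(w)$ to $W_a(w)$. Integrating (6) along this segment, using (2), gives
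$$\|W_a^\dagger X_jW_a-W_b^\dagger X_jW_b\|_1\le4\Lambda\|w_{\mathcal I}\|\,\|X\|_R .$$
It follows that
$$\|\widetilde X_b-\widetilde X_a\|_1^2\le3\|X_b-X_j\|_1^2+3\|X_j-X_a\|_1^2+48\Lambda^2\|w_{\mathcal I}\|^2\|X\|_R^2 .$$
Summing over consecutive intervals, we get
$$\mathcal V(\widetilde X)^2\le3\mathcal V(X)^2+48\Lambda^2R^2\|X\|_R^2\le(3+48\Lambda^2)R^2\|X\|_R^2 .$$

Apply Lemma 3.1 to $\widetilde X$. Its first inequality gives $\Lambda^2\le36+10^{-4}(3+48\Lambda^2)$, so $\Lambda\le7$. Its second inequality then gives
$$|X|^2\le36\|\mathcal J_wX\|^2+\tfrac12\|X\|_R^2 ,$$
so $|X|^2\le72\|\mathcal J_wX\|^2+\mathcal V(X)^2/R^2$. This proves (4), and (5) follows from (6). ∎

### 3.3 Moving in a prescribed direction

In this subsection the initialization is $R$-regular and $\|w\|\le R$.

**Lemma 3.3.** For every traceless Hermitian $Y$ there is $u\in\mathbb R^p$ with $\|u\|\le9\|Y\|_F$ whose partial sums $S_l=\sum_{j>l}u_jG_j(w)$ satisfy
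$$\|S_l-(1-l/p)Y\|\le3\|Y\|_F/R\qquad\text{for all }0\le l\le p .$$

*Proof.* By the minimax theorem, the smallest achievable value of the largest error is
$$\max_{\sum_l\|Z_l\|_1\le1}\ \min_{\|u\|\le9\|Y\|_F}\ \sum_{l=0}^{p-1}\mathrm{tr}\,Z_l\big((1-l/p)Y-S_l\big),$$
where the $Z_l$ are Hermitian. Let $X_j$ be the traceless part of $\sum_{l<j}Z_l$. Removing the trace at most doubles the trace norm, so $\mathcal V(X)^2\le8$. After exchanging the order of summation, the inner minimum equals
$$\frac1p\sum_j\mathrm{tr}\,X_jY-9\|Y\|_F\|\mathcal J_wX\|\le\|Y\|_F\big(|X|-9\|\mathcal J_wX\|\big).$$
By (4), this is at most $3\|Y\|_F/R$. ∎

We now compare derivatives in $w$ with derivatives on the unitary group. If $W_0(w)$ is replaced by $e^{-iB}W_0(w)$ with $B$ Hermitian, the loss becomes
$$f(w)+\mathrm{tr}\,B\Omega+\tfrac12h(B)+O(\|B\|^3).$$
Here $\Omega$ is Hermitian and $h$ is a quadratic form. A global phase has no effect, so $\mathrm{tr}\,\Omega=0$.

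Along $e^{-itB}W_0$, the first two derivatives of each vector of outcome probabilities have $\ell_1$ norm at most $2\|B\|$ and $4\|B\|^2$. Our bounds on $\phi$ therefore give
$$\|\Omega\|_1\le2,\qquad |h(B)|\le8\|B\|^2 .\tag{7}$$
Define
$$g=\|\nabla f(w)\|+1/R,\qquad\lambda=\max\{0,-\lambda_{\min}(\nabla^2f(w))\}.$$

**Lemma 3.4.** We have $\|\Omega\|_R\le Cg$. For every traceless Hermitian $Y$ with $\|Y\|\le1$ and $\|Y\|_F\le R$,
$$-h(Y)\le C\big(\lambda\|Y\|_F^2+g\|Y\|_F\big).$$

*Proof.* By (2), $\nabla f(w)=\mathcal J_w\Omega$. The first claim follows from (4) and (7).

Take $u$ from Lemma 3.3, so that $\|S_l\|\le4$ for all $l$. At $t=0$, the curve $W_0(w+tu)$ has first derivative $-iS_0W_0$. Its second derivative is
$$-\Big(\sum_lu_l^2G_l^2+2\sum_{j>l}u_ju_lG_jG_l\Big)W_0=-(S_0^2+iZ)W_0,\qquad Z=-i\sum_lu_l[S_l,G_l].$$
The curve thus agrees with $\exp(-itS_0-it^2Z/2)W_0$ to second order. Hence
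$$-81\lambda\|Y\|_F^2\le u^\top\nabla^2f(w)\,u=h(S_0)+\mathrm{tr}\,Z\Omega .\tag{8}$$

By (7) and polarization, $|h(S_0)-h(Y)|\le C\|S_0-Y\|\le Cg\|Y\|_F$.

Next, $\mathrm{tr}\,Z\Omega=\langle u,\mathcal J_wX\rangle$ for the path $X_l=i[S_l,\Omega]$. This path has $|X|\le8\|\Omega\|_F$. By (5), it also has $\mathcal V(X)\le40\|u\|\|\Omega\|_R\le360R\|\Omega\|_R$. So (4) gives
$$|\mathrm{tr}\,Z\Omega|\le C\|u\|\|\Omega\|_R\le Cg\|Y\|_F .$$
Substituting both bounds in (8) finishes the proof. ∎

### 3.4 Excess loss gives negative curvature

Let $\mathrm dF$ be the differential of $F$ at $M=M(w)$.

**Lemma 3.5.** Let $M^*$ be a measurement and $Q$ an orthogonal projection on $\mathbb C^k$. Put
$$A_j=QM_j^*Q-\tfrac12(QM_j+M_jQ).$$
There is a traceless Hermitian $Y$ with $\|Y\|\le1$, $\|Y\|_F^2=2\,\mathrm{rank}\,Q$ and $h(Y)=2\,\mathrm dF[A]$.

*Proof.* The projection $\Pi_j$ has rank $2k$, while $\Pi_jV$ has rank at most $k$. So there is an isometry $O_j$ from $\mathbb C^k$ into the range of $\Pi_j$ with $O_j^\dagger V=0$. Put $V_*=\sum_jO_j(M_j^*)^{1/2}$. Then
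$$V_*^\dagger\Pi_jV_*=M_j^*,\qquad V_*^\dagger\Pi_jV=0 .$$
Summing over $j$ shows that $V_*$ is an isometry whose range is orthogonal to that of $V$.

Let $Y=i(V_*QV^\dagger-VQV_*^\dagger)$. Its nonzero eigenvalues are $\pm1$, each with multiplicity $\mathrm{rank}\,Q$. Also
$$e^{-itY}V=V(I-Q+Q\cos t)+V_*Q\sin t .$$
The measurement along this curve is $M_j+t^2A_j+O(t^4)$, which gives the formula for $h(Y)$. ∎

### 3.5 Convergence

**Theorem 3.6.** Suppose Assumption 1.2 holds, and use either initialization. Let $\epsilon,\delta\in(0,1/2]$, $\beta=c\epsilon^2/k$ and
$$p\ge C\tau\,dk\,\epsilon^{-2}\log^6(pd/\delta).$$
With probability at least $1-\delta$, the following holds for all data sets and all losses as in Section 2. Every $\beta$-stationary point $w$ with $L_\beta(w)\le2$ satisfies
$$f(w)\le\min_{M^*}F(M^*)+\epsilon ,$$
where the minimum is over all measurements. In particular, this holds for the output of Algorithm 1 with the single penalty $\beta$.

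*Proof.* Let $R=2/\sqrt\beta$. By Lemma 3.2, the initialization is $R$-regular with probability at least $1-\delta$. The bound $L_\beta(w)\le2$ implies $\|w\|\le R$. Stationarity gives
$$\lambda\le2\beta,\qquad g\le\beta+\beta R+1/R\le4\sqrt\beta .$$

Apply Lemma 3.5 with $Q=I$. Then $A=M^*-M$ and $\|Y\|_F^2=2k\le R^2$. By convexity of $F$ and Lemma 3.4,
$$f(w)-F(M^*)\le-\mathrm dF[M^*-M]=-\tfrac12h(Y)\le C\big(\beta k+\sqrt{\beta k}\big)\le\epsilon .$$
Finally, the output of the algorithm satisfies $L_\beta\le f(0)+\beta\le2$. ∎

## 4 Conclusion

A QNN with nearly quadratically many parameters can be trained to compete with every quantum measurement on every data set. Fewer parameters suffice when the labels are simple, and both counts are optimal up to logarithmic factors. The proof counts gates as [SY19] count neurons, as the terms of a random matrix sum. Since this sum does not involve the data, the argument applies outside the lazy regime.

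## A Probability Tools

Call a finite-dimensional real normed space *$\nu$-smooth*, for $\nu\ge1$, if $\psi=\frac12\|\cdot\|^2$ is differentiable and
$$\psi(z+v)\le\psi(z)+\langle\nabla\psi(z),v\rangle+\tfrac\nu2\|v\|^2 .$$
In a Euclidean space, the next lemma is a matrix Chernoff bound for $\sum_jv_jv_j^\top$, up to constants and logarithms.

**Lemma A.1.** Let $\xi_1,\dots,\xi_N$ be independent, and let $v_j=v_j(\xi_1,\dots,\xi_j)$ lie in the unit ball of a $\nu$-smooth space. For a linear functional $x$ with dual norm $\|x\|_*$, put
$$\Sigma(x)=\sum_j\langle x,v_j\rangle^2,\qquad\bar\Sigma(x)=\sum_j\mathbb E\big[\langle x,v_j\rangle^2\mid\xi_1,\dots,\xi_{j-1}\big].$$
Let $\gamma=C(\nu\log^2(2N)+\log(2/\delta))$. With probability at least $1-\delta$, every $x$ satisfies
$$\Sigma(x)\le18\bar\Sigma(x)+\gamma\|x\|_*^2,\qquad\bar\Sigma(x)\le18\Sigma(x)+\gamma\|x\|_*^2 .$$

*Proof.* By homogeneity, assume $\|x\|_*\le1$. Let $\xi'$ be an independent copy of $\xi$. Put $v_j'=v_j(\xi_1,\dots,\xi_{j-1},\xi_j')$ and $\Sigma'(x)=\sum_j\langle x,v_j'\rangle^2$. For $t\in(0,1]$, define
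$$Z_t=\sup_{\|x\|_*\le1}\Big(\#\{j:|\langle x,v_j\rangle|>3t\}-2\,\#\{j:|\langle x,v_j'\rangle|>t\}\Big).$$

*Few updates describe $x$.* Given $x$, start with $z=0$ and process $j=1,\dots,N$. If some $v\in\{v_j,v_j'\}$ has $|\langle x-\nabla\psi(z),v\rangle|>t$, choose one such $v$. Add $\pm tv/\nu$ to $z$, using the sign of that inner product.

Each update decreases $\psi(z)-\langle x,z\rangle$ by at least $t^2/(2\nu)$. This potential starts at $0$ and is always at least $-1/2$. So there are at most $\nu/t^2$ updates.

A *script* lists at most $\nu/t^2$ update rounds, each with a sign and a choice between $v_j$ and $v_j'$. There are at most $(4N+1)^{\nu/t^2}$ scripts.

*One script.* Fix a script, and let $z_j$ be the state it produces before round $j$. Let $b_j$ be the indicator of $|\langle\nabla\psi(z_j),v_j\rangle|>2t$, and define $b_j'$ in the same way from $v_j'$. Given the earlier rounds, $b_j$ and $b_j'$ are independent Bernoulli variables with the same mean $\pi_j$. The conditional expectation of $e^{(b_j-2b_j')/4}$ is at most
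$$\exp\big(\pi_j(e^{1/4}+e^{-1/2}-2)\big)\le1 .$$
Hence $\mathbb E\exp\big(\frac14\sum_j(b_j-2b_j')\big)\le1$.

*All scripts.* Consider the script generated by $x$. A round without an update contributes at most $b_j-2b_j'$ to the expression defining $Z_t$. A round with an update contributes at most $b_j-2b_j'+3$. Summing over scripts, and also using $Z_t\le N$, we get
$$\log\mathbb E\,e^{Z_t/4}\le\kappa_t:=\min\{N,\;C\nu\log(2N)/t^2\}.$$

*All scales.* Integrate against the probability measure $2t\,\mathrm dt$ on $[0,1]$. We have
$$\sup_x\big(\Sigma(x)/9-2\Sigma'(x)\big)\le\int_0^1Z_t\,2t\,\mathrm dt,\qquad\int_0^1\kappa_t\,2t\,\mathrm dt\le C\nu\log^2(2N).$$
Jensen's inequality gives $\mathbb E\exp\int_0^1(Z_t/4-\kappa_t)\,2t\,\mathrm dt\le1$. Therefore
$$\mathbb E\exp\Big(\tfrac14\sup_x\big(\Sigma(x)/9-2\Sigma'(x)\big)\Big)\le\exp\big(C\nu\log^2(2N)\big).$$
Since $\mathbb E[\Sigma'(x)\mid\xi]=\bar\Sigma(x)$, a second use of Jensen's inequality replaces $\Sigma'$ by $\bar\Sigma$. Markov's inequality now gives the first claim with probability at least $1-\delta/2$. Exchanging $v_j$ and $v_j'$ in the definition of $Z_t$ gives the second. ∎

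We also use three known results.

**Lemma A.2 ([BHH16], second moments).** Consider qubits on a line. Let $\mathcal P$ be the Haar average of $U^{\otimes2}\otimes\bar U^{\otimes2}$, and let $\mathcal P_a$ be its average over unitaries on qubits $a$ and $a+1$. Then $\sum_a(I-\mathcal P_a)\succeq c(I-\mathcal P)$.

**Lemma A.3 ([Mau16]).** Let $\mathcal Z$ be a set of tuples $(z_1,\dots,z_m)$ of vectors in $\mathbb R^K$. Let the functions $\phi_s$ be $a$-Lipschitz in the Euclidean norm. For independent uniform signs $\sigma_s$ and $\sigma_{sj}$,
$$\mathbb E\sup_{\mathcal Z}\sum_s\sigma_s\phi_s(z_s)\le\sqrt2\,a\;\mathbb E\sup_{\mathcal Z}\sum_{s,j}\sigma_{sj}z_{sj}.$$

**Lemma A.4 ([MM13]).** Let $\zeta$ be $a$-Lipschitz on the $k\times k$ unitaries in the Frobenius norm. Under Haar measure, $\Pr[|\zeta-\mathbb E\zeta|>t]\le2\exp(-ckt^2/a^2)$.

## B An Example

**Claim B.1.** Place $N=\log_2d$ qubits on a line. Repeat a layer consisting of an $X$ rotation and a $Z$ rotation on each qubit, and a $ZZ$ rotation on each neighboring pair. Then Assumption 1.2 holds with $\tau=O(N^3)$.

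*Proof.* A layer has $b=3N-1$ gates. The moment operator $\mathcal R_l$ of each gate is an average over a compact group, so it is an orthogonal projection.

The five generators supported on a neighboring pair generate $\mathfrak{su}(4)$. The ranges of their projections therefore intersect in the range of $\mathcal P_a$. These operators act on a tensor factor of fixed dimension, so the five terms $I-\mathcal R_l$ sum to at least $c(I-\mathcal P_a)$. Each gate belongs to at most two pairs, and Lemma A.2 gives
$$\sum_{l\le b}(I-\mathcal R_l)\succeq c(I-\mathcal P).$$

Let $x_0$ be a unit vector with $\mathcal Px_0=0$, and put $x_l=\mathcal R_lx_{l-1}$. By Pythagoras,
$$\eta:=1-\|x_b\|^2=\sum_{l\le b}\|x_l-x_{l-1}\|^2 .$$
Also $\|(I-\mathcal R_l)x_0\|^2\le\|x_0-x_l\|^2\le b\eta$. Summing over $l$ gives $\eta\ge c/b^2$. So $O(N^2)$ full layers contract the kernel of $\mathcal P$ by a factor of two, and additional gates cannot expand it. ∎

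## C Linear Suffices for Simple Labels

In this section the initialization is mirrored, so $M_j(0)=I/K$.

### C.1 Technical claims

Assume the initialization is $R$-regular. Use the formula $\|X\|_R^2=\|X\|_F^2+\|X\|_1^2/R^2$ for matrices of any shape, and let $\|\cdot\|_\sharp$ be the dual norm. It is invariant under adjoints and satisfies
$$\|B\|_\sharp\le\|B\|_F,\qquad\|B_1BB_2\|_\sharp\le\|B_1\|\,\|B\|_\sharp\,\|B_2\| .$$

**Claim C.1.** If $\|w\|\le R$, then $\|M_j(w)-I/K\|_\sharp\le28\|w\|$ for every $j$.

*Proof.* The derivative of $W_0(tw)$ is $-iBW_0(tw)$, where $B=\sum_lw_lG_l(tw)$ is Hermitian and traceless. Let $X$ be Hermitian with traceless part $X^\circ$. By (4),
$$\mathrm{tr}\,XB=\langle w,\mathcal J_{tw}X^\circ\rangle\le14\|w\|\,\|X\|_R .$$
Thus $\|B\|_\sharp\le14\|w\|$, and integration gives $\|W_0(w)-I\|_\sharp\le14\|w\|$. The claim follows from $M_j=V_0^\dagger W_0^\dagger\Pi_jW_0V_0$. ∎

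**Lemma C.2.** If $\|w\|\le cR$ and $M^*\in\mathcal M_r$, then
$$f(w)-F(M^*)\le C\big(\lambda\|w\|^2+g(\|w\|+\sqrt r)\big).$$

*Proof.* We use curvature on the small subspace where some $M_j$ is nearly singular, and the gradient elsewhere.

*The small subspace.* Let $Q_j$ be the spectral projection of $M_j$ for the eigenvalues below $1/(2K)$, and let $s_j$ be its rank. By Claim C.1,
$$\frac{s_j}{2K}\le\mathrm{tr}\,Q_j(I/K-M_j)\le28\|w\|\big(\sqrt{s_j}+s_j/R\big).$$
For small enough $c$, this gives $s_j\le C\|w\|^2$. Let $Q$ project onto the sum of the ranges of the $Q_j$. Then $2\,\mathrm{rank}\,Q\le C\|w\|^2\le R^2$. With $A$ as in Lemma 3.5, Lemmas 3.4 and 3.5 give
$$-\mathrm dF[A]\le C\big(\lambda\|w\|^2+g\|w\|\big).\tag{9}$$

*The remainder.* Put $\Delta_j=M_j^*-M_j-A_j$. Then $Q\Delta_jQ=0$ and $\sum_j\Delta_j=0$. The matrix $\Delta_j$ is linear in $(M_j,M_j^*)$ and vanishes at $(I/K,I/K)$. So Claim C.1 gives $\|\Delta_j\|_\sharp\le56\|w\|+2\sqrt r$.

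Define
$$B_j=(I-Q)\Delta_j\big(Q+\tfrac12(I-Q)\big),$$
so that $B_j+B_j^\dagger=\Delta_j$ and $Q_jB_j=0$. Let $N_j$ be the inverse of $M_j$ on the range of $I-Q_j$, extended by zero. Then $\|N_j\|\le2K$.

Put $\dot V=\sum_j\Pi_jVN_jB_j$. We have $V^\dagger\Pi_j\dot V=M_jN_jB_j=B_j$. Since $\sum_j\Delta_j=0$, the matrix $V^\dagger\dot V$ is anti-Hermitian. Therefore
$$-iY=\dot VV^\dagger-V\dot V^\dagger-V(V^\dagger\dot V)V^\dagger$$
defines a Hermitian $Y$ with $-iYV=\dot V$ and $\|Y\|_\sharp\le C(\|w\|+\sqrt r)$.

Along $e^{-itY}V$, the derivative of $M_j$ at $t=0$ is $\Delta_j$. By the first part of Lemma 3.4,
$$|\mathrm dF[\Delta]|=|\mathrm{tr}\,Y\Omega|\le\|Y\|_\sharp\|\Omega\|_R\le Cg(\|w\|+\sqrt r).\tag{10}$$
Convexity gives $f(w)-F(M^*)\le-\mathrm dF[A]-\mathrm dF[\Delta]$. Now add (9) and (10). ∎

### C.2 Main result

**Theorem C.3.** Suppose Assumption 1.2 holds and the initialization is mirrored. Let $r\ge1$, $\epsilon,\delta\in(0,1/2]$ and
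$$p\ge C\tau\,dr\,\epsilon^{-C}\log^6(pd/\delta).$$
Run Algorithm 1 with $\beta_t=2^{-t}/r$ and $T=\lceil c_1^{-1}\log(7/\epsilon)\rceil$, where $c_1\in(0,1/4]$ is a constant depending only on $K$. With probability at least $1-\delta$ over the initialization, for all data sets and losses,
$$f(w^{(T)})\le\min_{M^*\in\mathcal M_r}F(M^*)+\epsilon,\qquad\|w^{(T)}\|^2\le6\cdot2^Tr .$$

*Proof.* Let $R^2=C_2\,4^Tr$ for a large constant $C_2\ge1$. By Lemma 3.2, the initialization is $R$-regular with probability at least $1-\delta$.

*Movement.* The penalties decrease, so $L_{\beta_t}(w^{(t)})\le1+\sum_{s\le t}\beta_s\le3$. Hence $\|w^{(t)}\|^2\le6\cdot2^tr$, and Lemma C.2 applies at every stage.

*One stage.* Fix $M^*\in\mathcal M_r$ and put
$$x_t=\beta_t\|w^{(t)}\|^2,\qquad e_t=L_{\beta_t}(w^{(t)})-F(M^*).$$
At $w^{(t)}$ we have $\lambda\le2\beta_t$ and $g\le\beta_t(\|w^{(t)}\|+1)+1/R$. Lemma C.2 and the AM–GM inequality give
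$$e_t\le C\Big(x_t+\beta_tr+\frac1{\beta_tR^2}\Big)\le C_1\big(x_t+2^{1-t}\big),$$
where $C_1\ge1$ depends only on $K$. Set $c_1=1/(4C_1)$.

*Recursion.* Halving the penalty lowers the objective at $w^{(t)}$ by $x_t/4$. Therefore
$$e_{t+1}\le e_t-x_t/4+2^{-t-1}\le(1-c_1)e_t+2^{-t}.$$
Since $e_0\le3$ and $c_1\le1/4$, this gives $e_T\le7(1-c_1)^T\le\epsilon$. Finally, $f\le L_{\beta_T}$. ∎

## D Generalization

Let the samples be drawn independently from a distribution $\mathcal D$, and independently of the initialization. Let $F_{\mathcal D}$ be the expected loss.

**Theorem D.1.** In the setting of Theorem C.3, suppose that $m\ge Cr\epsilon^{-C}+\epsilon^{-2}\log(1/\delta)$. With probability at least $1-3\delta$,
$$F_{\mathcal D}(M(w^{(T)}))\le\min_{M^*\in\mathcal M_r}F_{\mathcal D}(M^*)+C\epsilon .$$

*Proof.* Condition on an $R$-regular initialization, with $R$ as in the previous proof. Let $D^2=6\cdot2^Tr$. For independent uniform signs $\sigma_s$,
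$$\mathbb E\Big\|\sum_s\sigma_s\rho_s\Big\|_F\le\sqrt m,\qquad\Big\|\sum_s\sigma_s\rho_s\Big\|_1\le m .$$
Claim C.1 therefore gives, for each $j$,
$$\mathbb E\sup_{\|w\|\le D}\sum_s\sigma_s\,\mathrm{tr}\,M_j(w)\rho_s\le28D\big(\sqrt m+m/R\big).$$

The loss is $\sqrt K$-Lipschitz on the simplex. Apply Lemma A.3, symmetrization and McDiarmid's inequality. With probability at least $1-\delta$,
$$\sup_{\|w\|\le D}\big(F_{\mathcal D}(M(w))-f(w)\big)\le C\Big(\frac D{\sqrt m}+\frac DR+\sqrt{\frac{\log(1/\delta)}m}\Big).$$
Since $T\ge4\log(7/\epsilon)$, we have $D^2/R^2\le6\cdot2^{-T}\le\epsilon^2$. The right side is thus at most $C\epsilon$.

Let $M^*$ minimize $F_{\mathcal D}$ over $\mathcal M_r$. By Hoeffding's inequality, $F(M^*)\le F_{\mathcal D}(M^*)+\epsilon$ with probability at least $1-\delta$. Combining the two bounds with Theorem C.3 proves the theorem. ∎

For $r=k$ and $\phi(z,y)=1-z_y$, the trained network approaches the smallest classification error that any measurement of the input can achieve.

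## E Lower Bound

**Theorem E.1.** Let $K=2$ and $\phi(z,y)=1-z_y$, and let $1\le r\le k/2$ be an integer. Consider any circuit of the form (1) with $1\le p\le ckr/\log k$. There is a data set on which every choice of angles has loss at least $2/5$, while some $M^*\in\mathcal M_r$ has loss $1/4$.

*Proof.* Let $Q$ be a fixed projection of rank $r$ conjugated by a Haar-random unitary. Take $\rho_1=Q/r$ with label $1$, and $\rho_2=(I-Q)/(k-r)$ with label $2$. The measurement with $M_1^*=(I+Q)/2$ lies in $\mathcal M_r$ and has loss $1/4$.

For a fixed measurement $M$, put $\zeta=\mathrm{tr}(M_1Q)/r$. Its mean is $\mathrm{tr}(M_1)/k$, and
$$F(M)=\frac12-\frac{k}{2(k-r)}(\zeta-\mathbb E\zeta)\ge\frac12-|\zeta-\mathbb E\zeta| .$$
As a function of the Haar-random unitary, $\zeta$ is $(2/\sqrt r)$-Lipschitz. By Lemma A.4, $F(M)\ge9/20$ except with probability $2e^{-c'kr}$, for an absolute constant $c'>0$.

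Take a grid of spacing at most $1/(40p)$ in $[0,2\pi]^p$, with at most $(Cp)^p$ points. Rounding $\theta$ to the grid changes $U(\theta)$ by at most $1/40$ in norm, and so changes the loss by at most $1/20$. If $c$ is small enough, then $2(Cp)^pe^{-c'kr}<1$. By a union bound, some $Q$ gives loss at least $2/5$ for every $\theta$. ∎
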